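\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{asump}{Assumption}[section]
\newtheorem*{asumpalt}{Assumption 2.5$'$}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PN}{\mathbb{P}_N}

\title{\bf A Convexity Proof of the Oracle Property for Generalized Folded Concave Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
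\noindent
We give a one-page proof of the oracle theorem of Ding, Li and Song for high-dimensional generalized linear models with a folded concave penalty on linear transformations of the coefficients. The delicate point is to bound the score at the restricted estimator in the directions that leave the true model. We obtain this bound by adding two tangent-line inequalities for the cumulant function. The argument uses no third derivatives and no condition relating the null and signal parts of the design. We also derive the central limit theorems for the coefficients and for the optimal value.
\end{abstract}

\section{Introduction}

Many individualized decisions, such as the share of a household's wealth to hold in stocks, are chosen from a continuum. One way to learn such a decision is to cut the action range into levels and fit a regression on personal characteristics at each level. The resulting model is large, but many of its coefficients are zero or equal to their neighbors.

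The DROVE method of \cite{DLS}, henceforth DLS, exploits this structure by penalizing both the coefficients and their adjacent differences. Their main theorem, Theorem 3.1, provides a strict local maximizer of the penalized likelihood that satisfies all the true zero and equality constraints and converges at the rate $\sqrt{s/n}$, where $s$ is the dimension of the true model. Their Theorems 3.2 and 3.3 build on it to give inference for the coefficients and the optimal value.

In this note, we show that the main theorem follows from elementary convexity and Markov's inequality.

\subsection*{Related Literature}

The oracle property of folded concave penalties goes back to \cite{FanLi} and \cite{FanPeng}. The closest work is \cite{FanLv}, who treat generalized linear models with the penalty placed on the coefficients themselves. DLS adopt that framework and handle a general penalty matrix by a partial reparametrization. The usual plan is to optimize over the true model and then check the remaining directions. It is also known as the primal--dual witness method \citep{Wainwright,LohWainwright}, and we follow it.

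For least squares with a penalty that is flat at the signals, the check is short, because the oracle residual is a projection of the noise; see \cite{KCO}, \cite{FXZ} and, recently, \cite{Chen}. Nonlinear models have been handled by expanding the score \citep{FanLv,FXZ}, or by combining bounded link derivatives with upper restricted eigenvalues \citep{Takbiri}.

The inequality we use in their place is classical. It is a form of the Fenchel--Young inequality, which for exponential families is the Donsker--Varadhan change of measure \citep[Chapter 4]{BLM}. We have not seen it used for this check. Our treatment of the optimal value uses the familiar margin argument \citep{AT,QM}. For binary actions in high dimensions, see \cite{SSL}.

\subsection*{Main Challenges and Our Contributions}

The challenge is that the null scores must be bounded at a random point. The argument of \cite{FanLv} locates that point by expanding the objective on a sphere. It then expands every null score to second order, and bounds the three resulting terms by a deviation inequality, a cross-product condition on the design, and a third-derivative condition. A separate characterization of local maximizers finishes the proof. We simplify this in three ways.

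First, a single first-order inequality gives the rate. It also shows that the fitted and true models are within divergence $O_p(s)$ of each other.

Second, convexity converts this divergence bound into a bound on all null scores at once. The only further input is the cumulant function at the \emph{true} parameter, which is needed anyway to control the noise. The expansion of the score disappears, together with the two conditions that supported it.

Third, we pass from the true model to the whole space by one orthogonal projection, in the original coordinates. Linear dependence among the rows of the penalty matrix needs no special treatment.

One qualification concerns the hypotheses. DLS place their regularity conditions C.1--C.4 and their proofs in a supplement that we have not seen, so we cannot compare with these word for word. We keep the assumptions and conclusions of their main text and state the regularity conditions explicitly. For the DROVE penalty, those of our main theorem follow from the conditions of \cite{FanLv} imposed on the transformed design. To cover those conditions in full we include an alternative assumption for one boundary case, in which we keep the classical Taylor bound (Remark \ref{rem:noise}).

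Section \ref{sec:frame} gives the model and assumptions, Section \ref{sec:results} states the results, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\section{Statistical Learning Framework}\label{sec:frame}

\subsection{Model Setup}

We condition on the $n\times p$ design $X$, whose rows are $x_i^T$, and suppress the index $n$. The responses $Y_i$ are independent, with densities
\[
\exp\{(y\eta_i-b(\eta_i))/\phi\}\,c_0(y,\phi),\qquad \eta_i=x_i^T\bs .
\]
Here $\phi>0$ is fixed and $b$ is twice continuously differentiable on $\R$ with $b''>0$. Put
\[
\mu(\beta)=\big(b'(x_i^T\beta)\big)_{i\le n},\qquad
\Sigma(\beta)=\diag\big(b''(x_i^T\beta)\big),\qquad
\varepsilon=Y-\mu(\bs).
\]
Then $\varepsilon$ has mean zero and covariance $\phi\Sigma(\bs)$. Because the densities integrate to one, every $u\in\R^n$ satisfies
\begin{equation}\label{eq:mgf}
E\exp\Big\{\frac{u^T\varepsilon-\Lambda(u)}{\phi}\Big\}=1,
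\qquad
\Lambda(u):=\sum_{i=1}^n\{b(\eta_i+u_i)-b(\eta_i)-u_ib'(\eta_i)\}.
\end{equation}

In the decision problem there are $d$ characteristics and $L$ action levels, and $\beta=(\psi_0^T,\psi_2^T,\dots,\psi_L^T)^T$, with $\psi_1=0$. An individual $x\in\R^d$ at level $k$ has the regressor $\check x_k\in\R^p$ defined by $\check x_k^T\beta=(\psi_0+\psi_k)^Tx$.

\subsection{Penalized Likelihood with Generalized Penalties}

Given a matrix $D$ with rows $d_k^T$, the objective is
\[
\cL(\beta)=l(\beta)-\sum_k p_\lambda(|d_k^T\beta|),\qquad
l(\beta)=\frac1n\sum_{i=1}^n\{Y_ix_i^T\beta-b(x_i^T\beta)\},
\]
normalized so that $p_\lambda(0)=0$. The \emph{DROVE matrix} has one row for each coefficient $\psi_{k,j}$ and one for each difference $\psi_{k,j}-\psi_{k+1,j}$, $2\le k<L$. Our main theorem allows a general $D$.

Call a row \emph{null} if $d_k^T\bs=0$, and let $D_0$ consist of the null rows. The other $K_1$ rows are \emph{signal} rows. Define
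\[
J(\beta)=\sum_{k\ \mathrm{signal}}p_\lambda(|d_k^T\beta|),\qquad
g=\tfrac12\min_{k\ \mathrm{signal}}|d_k^T\bs|,\qquad
V=\ker D_0,\qquad s=\dim V\ge1 .
\]
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $c,C$ for positive constants. The first three assumptions are those of DLS.

\begin{asump}\label{a:D}
The nonzero eigenvalues of $D_0D_0^T$ are at least $c$, and $\max_k\|d_k\|\le C$.
\end{asump}

\begin{asump}\label{a:pen}
The function $\rho=p_\lambda/\lambda$ is nondecreasing and concave on $[0,\infty)$ and differentiable on $(0,\infty)$. The slope $\rho'(0+)$ is positive and does not depend on $\lambda$.
\end{asump}

\begin{asump}\label{a:rate}
$g\gg\lambda\gg\tau:=\sqrt{(s+\log p)/n}$, $\tau\to0$, and
\[
p_\lambda'(g)=o\big(n^{-1/2}\min(s^{-1/2},\,s^{1/2}/K_1)\big).
\]
\end{asump}

Let the columns of $U$ be an orthonormal basis of $V$. Fix any matrix $W$ that has at most $p^C$ nonzero columns and satisfies
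\begin{equation}\label{eq:W}
WD_0=I-UU^T .
\end{equation}
For example, take the pseudoinverse of $p-s$ independent rows of $D_0$ and pad it with zero columns. The transformed design consists of $Z=XU$, with rows $z_i^T$, and the nonzero columns $w_k$ of $XW$. Put $B=Z^T\Sigma(\bs)Z$.

\begin{asump}\label{a:design}
There is a radius $r$, with $\sqrt{s/n}\ll r\ll g$, such that the following hold on $\cN=\{\beta\in V:\|\beta-\bs\|\le r\}$.

(1) $Z^T\Sigma(\beta)Z\succeq cnI$, and $\tr B=O(sn)$.

(2) $J(\beta)+\kappa\|\beta\|^2/2$ is convex for some $\kappa<c$.
\end{asump}

\begin{rem}
Part (1) is the eigenvalue and trace requirement of \cite{FanLv}, on a smaller neighborhood. Part (2) is their local concavity requirement, written for a general $D$. It holds if $\|D\|=O(1)$ and the local concavity of $p_\lambda$ at the values $|d_k^T\beta|$, for signal rows and $\beta\in\cN$, tends to zero uniformly. The DROVE matrix has $\|D\|^2\le5$. For SCAD and MCP, part (2) is automatic, since $g\gg\lambda$ makes $J$ constant near $\cN$.
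\end{rem}

\begin{asump}\label{a:noise}
$\max_k\Lambda(\pm\tau w_k)=O(n\tau^2)$.
\end{asump}

\begin{rem}\label{rem:noise}
Suppose that the columns have the usual normalization $\max_k\|w_k\|=O(\sqrt n)$. By \eqref{eq:mgf}, $\Lambda(u)=\phi\log E\exp(u^T\varepsilon/\phi)$. This is $O(\|u\|^2)$ for Gaussian, bounded, or other uniformly sub-Gaussian errors, so Assumption \ref{a:noise} holds for all of them.

If only $\max_iEe^{|\varepsilon_i|/C}=O(1)$, the exponential series gives $Ee^{t\varepsilon_i}\le1+O(t^2)$ for $|t|\le1/C$. The assumption then holds as soon as $\tau\max_k\|w_k\|_\infty\to0$. For unbounded responses, \cite{FanLv} already require $\max_k\|w_k\|_\infty=o(\sqrt{n/\log p})$. Their conditions thus leave one further case: errors that are not sub-Gaussian, with $s\gg\log p$ and design entries of order $\sqrt{n/s}$ or larger. The alternative below, which consists of their own conditions on the null columns, covers it.
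\end{rem}

For $w\in\R^n$ let $T(w)=\sup_{\beta\in\cN}\|\sum_i|w_i\,b'''(x_i^T\beta)|\,z_iz_i^T\|$, where $w_i$ is the $i$th entry of $w$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\big|w^T\{\mu(\beta)-\mu(\bs)-\Sigma(\bs)X(\beta-\bs)\}\big|\le \tfrac12T(w)\|\beta-\bs\|^2,\qquad\beta\in\cN .
\end{equation}

\begin{asumpalt}
Uniformly in $k$, $\|Z^T\Sigma(\bs)w_k\|+T(w_k)=O(n)$ and $P(|w_k^T\varepsilon|>nt)\le2e^{-cnt^2}$, for some $t$ with $\sqrt{\log(2p)/n}\ll t\ll\lambda$.
\end{asumpalt}

\section{Statistical Properties}\label{sec:results}

\subsection{Coefficient Estimation}

On the compact convex set $\cN$ we have $\cL=l-J$, which is strictly concave by Assumption \ref{a:design}. Let $\bh$ be its unique maximizer on $\cN$. The main theorem is as follows.

\begin{thm}\label{thm:oracle}
Suppose that Assumptions \ref{a:D}--\ref{a:design} hold, together with Assumption \ref{a:noise} or 2.5$\,'$. Then, with probability tending to one, $\bh$ is a strict local maximizer of $\cL$ on $\R^p$. Moreover,
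\[
D_0\bh=0\qquad\text{and}\qquad\|\bh-\bs\|=O_p(\sqrt{s/n}).
\]
In particular, for the DROVE matrix, $\widehat\psi_{k,j}=0$ whenever $\psi^\star_{k,j}=0$. For any reparametrization $\theta=M^{-1}\beta$ in which the first $s$ columns of $M$ are $U$, we also have $\|\widehat\theta-\theta^\star\|=O_p(\sqrt{s/n})$.
\end{thm}

\begin{rem}
Two hypotheses can often be dropped. The eigenvalue bound in Assumption \ref{a:D} is used only to control the contribution of $\nabla J$, so it is not needed for SCAD or MCP.

Assumption \ref{a:design}(2) is used only for the uniqueness of $\bh$, so it is not needed when the responses have Lebesgue densities. Indeed, $\max_{\cN}\cL$ is a finite convex function of $Z^TY/n$, and every maximizer $\beta$ supplies a subgradient $U^T\beta$. A finite convex function is differentiable almost everywhere, and $Z^TY$ has a density because $Z$ has full column rank.
\end{rem}

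For asymptotic normality we add the Lyapunov and smoothness conditions of \cite{FanLv}, on the signal columns only.

\begin{asump}\label{a:clt}
$\max_iE|\varepsilon_i|^3=O(1)$, $\sum_i(z_i^TB^{-1}z_i)^{3/2}\to0$, and $T(w)=O(n)$ uniformly over the columns $w$ of $Z$.
\end{asump}

\begin{thm}\label{thm:clt}
Suppose that the assumptions of Theorem \ref{thm:oracle} and Assumption \ref{a:clt} hold. Suppose also that $\|D\|=O(1)$, as for the DROVE matrix, or that $p_\lambda'(g)=0$. If $\Omega$ is a $q\times p$ matrix with $q$ fixed and $n\Omega UB^{-1}U^T\Omega^T\to G$, then
\[
\sqrt n\,\Omega(\bh-\bs)\xrightarrow{\mathcal D}\mathrm N(0,\phi G).
\]
\end{thm}

\subsection{Inference for the Optimal Value}

Now let $D$ be the DROVE matrix. Define
\[
Q^*(x)=\max_{k\le L}\check x_k^T\bs,\qquad \widehat Q^*(x)=\max_{k\le L}\check x_k^T\bh,
\]
and let $\check x_*$ be the regressor at the smallest level that attains $Q^*(x)$. The optimal value $EQ^*(\cX)$ is estimated by $\PN\widehat Q^*$, the average over a testing sample of $N$ independent copies of $\cX$. The following is Assumption 3.1 of DLS, with the moment bound read uniformly in $n$.

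\begin{asump}\label{a:test}
(1) $s=o(n^{\delta_1})$ and $L=o(n^{\delta_2})$, where $\delta_1,\delta_2>0$ and $2\delta_1+\delta_2<1$.

(2) The testing sample is independent of $Y$, $n=O(N)$, $N=O(n^C)$, and $EQ^*(\cX)^2=O(1)$. For some positive constants $r_0,r_1,r_2$, every coordinate satisfies $P(|\cX_j|>t)\le r_0\exp(-r_1t^{r_2})$ for all $t>0$.
\end{asump}

The space $V$ has an explicit basis. It consists of the indicators of the nonzero main effects $\psi^\star_{0,j}$ and, for each $j$, of the maximal runs of consecutive levels on which $\psi^\star_{k,j}$ is a nonzero constant. These $s$ vectors involve a set $S$ of at most $s$ characteristics, so
\begin{equation}\label{eq:S}
\|U^T\check x_k\|\le\sqrt2\,\|x_S\|\qquad\text{for all }k .
\end{equation}
The ends of the runs cut the levels into at most $\min(L,2s+1)$ blocks, and $U^T\check x_k$ is constant in $k$ on each block. Let $\cK$ contain one level from each block, and put
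\[
v_k(x)=U^T(\check x_k-\check x_*),\qquad \gamma_k(x)=Q^*(x)-\check x_k^T\bs\ge0 .
\]

\begin{asump}\label{a:margin}
(1) $\sum_{k\in\cK}P\{v_k(\cX)\ne0,\ \gamma_k(\cX)\le t\}\le CLs\,t$ for all $t>0$.

(2) Either $(n/N)\var Q^*(\cX)\to0$, or $E[Q^*(\cX)^2\mathbf 1\{|Q^*(\cX)|>t\sqrt N\}]\to0$ for every $t>0$.
\end{asump}

\begin{rem}
Part (1) is a margin condition. Since $|\cK|\le\min(L,2s+1)$, it holds if the contrasts between distinct blocks have uniformly bounded densities in a fixed neighborhood of zero. It also holds if the best and second-best blocks are within $t$ of each other with probability $O(Lt)$. Part (2) is Lindeberg's condition, which appears because $Q^*$ changes with $n$. In Theorem \ref{thm:value}(ii) it is automatic when the coefficients are bounded, since then $EQ^*(\cX)^4=O(s^4)=o(N)$.
\end{rem}

\begin{thm}\label{thm:value}
Suppose that the assumptions of Theorem \ref{thm:oracle} and Assumption \ref{a:test} hold.

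(i) $\PN\widehat Q^*-EQ^*(\cX)=o_p(1)$.

(ii) Suppose further that $2\delta_1+\delta_2<1/2$ and that Assumptions \ref{a:clt} and \ref{a:margin} hold. Let $\omega=E\check\cX_*$. If $n\phi\,\omega^TUB^{-1}U^T\omega\to\sigma_1^2$ and $(n/N)\var Q^*(\cX)\to\sigma_2^2$, then
\[
\sqrt n\,\{\PN\widehat Q^*-EQ^*(\cX)\}\xrightarrow{\mathcal D}\mathrm N(0,\sigma_1^2+\sigma_2^2).
\]
\end{thm}

\section{Conclusion and Discussion}\label{sec:conc}

The oracle theorem has a short explanation. Fitting $s$ parameters moves the distribution by $O_p(s)$ in divergence, and a move of that size shifts each normalized null score by $O_p(\tau)$, which is below the penalty threshold. This reasoning does not use the shape of $D$, so it applies equally to penalties on differences along a graph. Like the theorem of DLS, it establishes the existence of a good local maximizer. Whether a given algorithm finds that maximizer is a separate question, which we have not treated.

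\appendix

\section{Proof of Theorem \ref{thm:oracle}}

Write $f=l-J$, $\Delta=\bh-\bs$ and $m=\mu(\bh)-\mu(\bs)$, so that $n\nabla l(\bh)=X^T(\varepsilon-m)$. We take $n$ large throughout.

\paragraph{Step 1: the rate.}
On $\cN$, every signal row has $|d_k^T\beta|\ge2g-Cr\ge g$. By Assumption \ref{a:pen}, $p_\lambda'$ is nonnegative, nonincreasing and continuous on $(0,\infty)$. Hence $J$ is continuously differentiable near $\cN$, and
\begin{equation}\label{eq:J}
\|\nabla J(\bh)\|\le CK_1p_\lambda'(g)=o(\sqrt{s/n}).
\end{equation}
Moving from $\bh$ toward $\bs$ cannot increase $f$, so $\Delta^T\nabla f(\bh)\ge0$. Since $X\Delta=ZU^T\Delta$, this gives the second inequality in
\[
cn\|\Delta\|^2\le m^TX\Delta\le\big(\|Z^T\varepsilon\|+n\|\nabla J(\bh)\|\big)\|\Delta\| .
\]
The first follows from $m=\int_0^1\Sigma(\bs+t\Delta)X\Delta\,dt$ and Assumption \ref{a:design}(1). As $E\|Z^T\varepsilon\|^2=\phi\tr B=O(sn)$, we conclude that
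\begin{equation}\label{eq:rate}
\|\Delta\|=O_p(\sqrt{s/n})\qquad\text{and}\qquad m^TX\Delta=O_p(s).
\end{equation}

\paragraph{Step 2: the null scores.}
With $\widehat\eta_i=x_i^T\bh$, convexity of $b$ gives
\[
b(\eta_i+u_i)\ge b(\widehat\eta_i)+b'(\widehat\eta_i)(\eta_i+u_i-\widehat\eta_i),
\qquad
b(\widehat\eta_i)\ge b(\eta_i)+b'(\eta_i)(\widehat\eta_i-\eta_i).
\]
Adding these and summing over $i$ yields the key inequality
\begin{equation}\label{eq:key}
u^Tm\le\Lambda(u)+m^TX\Delta\qquad\text{for every }u\in\R^n .
\end{equation}
Let $\cU=\{\pm\tau w_k\}$ and $\Gamma=\sum_{u\in\cU}\exp\{(u^T\varepsilon-\Lambda(u))/\phi\}$. By \eqref{eq:mgf}, $E\Gamma\le2p^C$, so $\log(1+\Gamma)=O_p(1+\log p)$ by Markov's inequality. For $u\in\cU$, the definition of $\Gamma$ and \eqref{eq:key} applied to $-u$ give
\[
u^T(\varepsilon-m)\le\Lambda(u)+\phi\log(1+\Gamma)+\Lambda(-u)+m^TX\Delta .
\]
By Assumption \ref{a:noise} and \eqref{eq:rate}, the right side is $O_p(n\tau^2)$ uniformly on $\cU$. Maximizing over $\cU$ and dividing by $n\tau$ shows that $\max_k|w_k^T(\varepsilon-m)|/n=O_p(\tau)$. Hence
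\begin{equation}\label{eq:score}
\|W^T\nabla l(\bh)\|_\infty=o_p(\lambda).
\end{equation}
(Under Assumption 2.5$'$, a union bound gives $\max_k|w_k^T\varepsilon|=o_p(n\lambda)$, and \eqref{eq:taylor} gives $\max_k|w_k^Tm|=O(n\|\Delta\|+n\|\Delta\|^2)=o_p(n\lambda)$. So \eqref{eq:score} holds in that case too.)

\paragraph{Step 3: strict local maximality.}
We use the projection idea behind Theorem 1 of \cite{FanLv}. If $h\perp V$, then $h=WD_0h$ by \eqref{eq:W}, and $\|h\|\le c^{-1/2}\|D_0h\|_1$ by Assumption \ref{a:D}. Thus, for $\beta$ near $\bh$,
\[
h^T\nabla f(\beta)\le H(\beta)\|D_0h\|_1,\qquad
H(\beta):=\|W^T\nabla l(\beta)\|_\infty+c^{-1/2}\|\nabla J(\beta)\| .
\]
Fix a constant $\rho_0\in(0,\rho'(0+))$. By \eqref{eq:J}, \eqref{eq:rate} and \eqref{eq:score}, with probability tending to one we have $\|\Delta\|<r$ and $H(\bh)<\lambda\rho_0$. On this event, choose an open ball $\mathcal O$ centered at $\bh$ so small that $\mathcal O\cap V\subset\cN$ and, throughout $\mathcal O$, the function $f$ is continuously differentiable, $H<\lambda\rho_0$, and $p_\lambda(|d_k^T\beta|)\ge\lambda\rho_0|d_k^T\beta|$ for every null row.

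Write $\beta\in\mathcal O$ as $\beta'+h$, with $\beta'\in V$ and $h\perp V$. Then $\beta'\in\mathcal O\cap V$ and $D_0\beta=D_0h$. By the mean value theorem, for some $\widetilde\beta\in\mathcal O$,
\[
\cL(\beta)-\cL(\beta')\le f(\beta)-f(\beta')-\lambda\rho_0\|D_0h\|_1
\le\{H(\widetilde\beta)-\lambda\rho_0\}\|D_0h\|_1 .
\]
The right side is negative unless $h=0$. Also $\cL(\beta')<\cL(\bh)$ unless $\beta'=\bh$. So $\bh$ is a strict local maximizer.

Finally, $D_0\bh=0$ by construction, and for the DROVE matrix each zero coefficient of $\bs$ has its own null row. Since $\Delta\in V$, the vector $M^{-1}\Delta$ is $U^T\Delta$ padded with zeros, so $\|\widehat\theta-\theta^\star\|=\|\Delta\|$. \qed

\section{Proofs of Theorems \ref{thm:clt} and \ref{thm:value}}

We keep the notation above and put $\vartheta=U^T\Delta$.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
This is the standard linearization, as in \cite{FanLv}. Put $h_i=z_i^TB^{-1}z_i$. The variances $\phi b''(\eta_i)$ are bounded, so H\"older's inequality gives
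\[
s=\sum_ib''(\eta_i)h_i=O\Big(n^{1/3}\big(\textstyle\sum_ih_i^{3/2}\big)^{2/3}\Big)=o(n^{1/3}).
\]
When $\|\Delta\|<r$ we have $U^T\nabla f(\bh)=0$, that is, $Z^T\varepsilon=Z^Tm+nU^T\nabla J(\bh)$. Applying \eqref{eq:taylor} to each column of $Z$ gives $\|Z^Tm-B\vartheta\|=O_p(s^{3/2})=o_p(\sqrt n)$. Also,
\[
\|\nabla J(\bh)\|\le\|D\|\sqrt{K_1}\,p_\lambda'(g)=o(n^{-1/2}),
\]
because the minimum in Assumption \ref{a:rate} is at most the geometric mean $K_1^{-1/2}$. Since $B\succeq cnI$, it follows that
\begin{equation}\label{eq:lin}
\|B^{1/2}\vartheta-B^{-1/2}Z^T\varepsilon\|=o_p(1).
\end{equation}
Fix $y\in\R^q$ and let $a=\sqrt nB^{-1/2}U^T\Omega^Ty$, so that $\|a\|^2\to y^TGy$. By \eqref{eq:lin},
\[
\sqrt n\,y^T\Omega\Delta=\sum_i(a^TB^{-1/2}z_i)\varepsilon_i+o_p(1).
\]
The sum has variance $\phi\|a\|^2$, and the third absolute moments of its terms add up to $O(\sum_ih_i^{3/2})=o(1)$. Lyapunov's theorem and the Cram\'er--Wold device finish the proof.
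\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
(i) By \eqref{eq:S}, $|\widehat Q^*(x)-Q^*(x)|\le\sqrt2\|x_S\|\|\Delta\|$. Since $E\|\cX_S\|^2=O(s)$, we get $\PN|\widehat Q^*-Q^*|=O_p(s/\sqrt n)=o_p(1)$. Chebyshev's inequality gives $(\PN-E)Q^*=o_p(1)$.

(ii) Let
\[
R(x)=\widehat Q^*(x)-\check x_*^T\bh=\max_{k\in\cK}\{v_k(x)^T\vartheta-\gamma_k(x)\}\ge0 .
\]
Then
\[
\PN\widehat Q^*-EQ^*=\omega^T\Delta+(\PN-E)Q^*+\vartheta^T(\PN-E)U^T\check\cX_*+\PN R .
\]
The first two terms are independent. Multiplied by $\sqrt n$, they converge to $\mathrm N(0,\sigma_1^2)$ by Theorem \ref{thm:clt}, and to $\mathrm N(0,\sigma_2^2)$ by Lindeberg's theorem (or by Chebyshev's inequality if $\sigma_2=0$). By \eqref{eq:S}, the third term is $O_p(\sqrt{s/n}\sqrt{s/N})=o_p(n^{-1/2})$. It remains to show that $\PN R=o_p(n^{-1/2})$.

Let $\mathcal E$ be the event that the norm in \eqref{eq:lin} is at most one. It depends only on $Y$, and $P(\mathcal E)\to1$. For each fixed $v\in\R^s$,
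\[
E[(v^T\vartheta)^2\mathbf 1_{\mathcal E}]\le2(\phi+1)v^TB^{-1}v=O(\|v\|^2/n).
\]
Choose $\alpha>0$ with $2\delta_1+\delta_2+2\alpha<1/2$, and let $\mathcal C=\{x:\|x_S\|_\infty\le n^\alpha\}$. By a union bound, the whole testing sample lies in $\mathcal C$ with probability tending to one. For fixed $x\in\mathcal C$, \eqref{eq:S} gives $E[(v_k(x)^T\vartheta)^2\mathbf 1_{\mathcal E}]\le\varsigma^2:=C'sn^{2\alpha-1}$, for a constant $C'\ge1$. Since $(y-\gamma)_+\le\min(|y|,y^2/\gamma)$,
\[
E[R(x)\mathbf 1_{\mathcal E}]
\le\sum_{k\in\cK:\,v_k(x)\ne0}\frac{\varsigma^2}{\max\{\varsigma,\gamma_k(x)\}}
=\varsigma^2\int_\varsigma^\infty\sum_{k\in\cK}\mathbf 1\{v_k(x)\ne0,\ \gamma_k(x)\le t\}\,\frac{dt}{t^2}.
\]
At $x=\cX$, the sum inside the integral has mean $O(Ls\min(t,1))$, by Assumption \ref{a:margin}(1) and $|\cK|\le L$. As $\cX$ is independent of $Y$ and $\varsigma\ge n^{-1/2}$,
\[
E[R(\cX)\mathbf 1_{\mathcal E}\mathbf 1\{\cX\in\mathcal C\}]=O(Ls\,\varsigma^2\log n)=O(Ls^2n^{2\alpha-1}\log n)=o(n^{-1/2}).
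\]
Markov's inequality now gives $\PN R=o_p(n^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{AT}
Audibert, J.-Y. and Tsybakov, A.~B. (2007).
Fast learning rates for plug-in classifiers.
{\em The Annals of Statistics}, 35(2):608--633.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
{\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Chen et~al.(2026)]{Chen}
Chen, H., Liao, C., Mei, Z., and Shi, Z. (2026).
Cointegrated regressors: Where folded concave penalties go beyond LASSO.
arXiv:2610.14617.

\bibitem[Ding et~al.(2024)]{DLS}
Ding, Y., Li, Y., and Song, R. (2024).
Statistical learning for individualized asset allocation.
{\em Journal of the American Statistical Association}, 119(545):639--649. arXiv:2201.07998.

\bibitem[Fan and Li(2001)]{FanLi}
Fan, J. and Li, R. (2001).
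Variable selection via nonconcave penalized likelihood and its oracle properties.
{\em Journal of the American Statistical Association}, 96(456):1348--1360.

\bibitem[Fan and Lv(2011)]{FanLv}
Fan, J. and Lv, J. (2011).
Nonconcave penalized likelihood with NP-dimensionality.
{\em IEEE Transactions on Information Theory}, 57(8):5467--5484.

\bibitem[Fan and Peng(2004)]{FanPeng}
Fan, J. and Peng, H. (2004).
Nonconcave penalized likelihood with a diverging number of parameters.
{\em The Annals of Statistics}, 32(3):928--961.

\bibitem[Fan et~al.(2014)]{FXZ}
Fan, J., Xue, L., and Zou, H. (2014).
Strong oracle optimality of folded concave penalized estimation.
{\em The Annals of Statistics}, 42(3):819--849.

\bibitem[Kim et~al.(2008)]{KCO}
Kim, Y., Choi, H., and Oh, H.-S. (2008).
Smoothly clipped absolute deviation on high dimensions.
{\em Journal of the American Statistical Association}, 103(484):1665--1673.

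\bibitem[Loh and Wainwright(2017)]{LohWainwright}
Loh, P.-L. and Wainwright, M.~J. (2017).
Support recovery without incoherence: A case for nonconvex regularization.
{\em The Annals of Statistics}, 45(6):2455--2482.

\bibitem[Qian and Murphy(2011)]{QM}
Qian, M. and Murphy, S.~A. (2011).
Performance guarantees for individualized treatment rules.
{\em The Annals of Statistics}, 39(2):1180--1210.

\bibitem[Shi et~al.(2016)]{SSL}
Shi, C., Song, R., and Lu, W. (2016).
Robust learning for optimal treatment decision with NP-dimensionality.
{\em Electronic Journal of Statistics}, 10:2894--2921.

\bibitem[Takbiri(2026)]{Takbiri}
Takbiri, R. (2026).
Demixing sparse signals from nonlinear observations using generalized non-convex regularization.
arXiv:2607.10618.

\bibitem[Wainwright(2009)]{Wainwright}
Wainwright, M.~J. (2009).
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
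{\em IEEE Transactions on Information Theory}, 55(5):2183--2202.

\end{thebibliography}
\end{document}
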